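# Local Minima of Weber Problems Using Concave Powers of $l_p$ Distance

Claude

*Autonomous unpublished manuscript*

This paper counts the separated local minima ("wells") of a positively weighted sum of $K$th powers of $l_p$ distances to $n$ points in $\mathbb R^N$, for fixed $0<K<1$ and $1\le p<\infty$. The count is bounded by a function of $n$ alone if and only if $p=1$ or $p=2$. For $1<p<2$, four demand points can produce $N-1$ wells, and $7k+1$ points in the plane can produce $k^2$. For $3/2<p<2$, three points can produce arbitrarily many in high dimension. For $p=1$ the worst case in the plane is asymptotic to $n^2$. When $1\le p\le2$, each well traps the Weiszfeld algorithm if the smoothing constant is small enough.

ECONOMIES OF DISTANCE enter the Weber problem when cost is proportional to a power $K<1$ of distance. Cooper (1968) studied this model for the Euclidean metric, and Morris (1981) extended it to $l_p$ distances. Morris showed that each of the $n$ demand points is a local minimum. For $1\le p\le2$ he analyzed a smoothed Weiszfeld algorithm, which is only guaranteed to find a stationary point when $K<1$, and he recommended trying several starts. Later studies of the iteration include Chen (1984) and Brimberg and Love (1993).

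How many different answers can the starts produce? We know of no earlier superlinear lower bound for this model. The closest work concerns equilibria of point charges, where negative powers of Euclidean distance are summed. Gabrielov et al. (2007) bounded the number of nondegenerate equilibria in terms of $n$ alone, whatever the dimension. Further bounds appear in Zolotov (2023) and Edelsbrunner et al. (2025). For rectangular distance, optimal locations are known to occur on a finite grid (see Thisse et al. [1984]).

We first define the count and develop some building blocks. These show that a dimension-free bound fails for every $p$ other than 1 and 2. The last section treats growth in $n$, with matching upper and lower bounds for rectangular distance.

## 1. FORMALIZATION

Fix $0<K<1$ and $1\le p<\infty$. An *objective* is a function

$$C(x)=\sum_{j=1}^n w_j\|x-a_j\|_p^K,\qquad w_j>0,\quad x=(x_0,\dots,x_{N-1}).\tag{1}$$

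A *well* of a continuous function $f$ is a bounded open set $U$ with $\inf_U f<\min_{\partial U}f$. We say that $f$ *has $k$ wells* if it has $k$ pairwise disjoint ones. Every well contains a local minimizer, and $k$ strict local minimizers give $k$ wells. Let $M(n,N)$ be the supremum of the number of wells over objectives on $\mathbb R^N$ with at most $n$ demand points.

Wells are preserved by invertible affine substitutions, positive multiples and added constants. We write $f_\eta\Rightarrow f$ when, after constants are subtracted, $f_\eta$ tends to $f$ uniformly on bounded sets. The Euclidean norm is $|\cdot|$.

**PROPERTY 1.** *Let all functions below be continuous.*

*(a) If $f_\eta\Rightarrow f$ and $f$ has $k$ wells, then eventually so does $f_\eta$.*

*(b) Suppose $f(s,y)\to\infty$ as $|y|\to\infty$, uniformly for bounded $s$. If $\min_y f(s,y)$ has $k$ wells, so does $f$.*

*(c) Let $Q$ be a positive semidefinite quadratic form. If the restriction of $f$ to the kernel of $Q$ has $k$ wells, so does $f+\Lambda Q$ for large $\Lambda$.*

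*Proof.* In (a) the defining strict inequalities persist. For (b), take the product of each well with a large ball in $y$. For (c), take its product with a small ball orthogonal to the kernel, and then choose $\Lambda$ large. ∎

Appending a zero coordinate to each $a_j$ and using (b) shows that $M(n,N)$ is nondecreasing in $N$.

Morris's algorithm works with the function $C_\epsilon$ obtained from (1) on replacing $|x_t-a_{jt}|$ by $[(x_t-a_{jt})^2+\epsilon]^{1/2}$, where $\epsilon>0$. For $1\le p\le2$, his Property 7 gives $C\le C_\epsilon\le C+\delta(\epsilon)$, with $\delta(\epsilon)=N^{K/p}\epsilon^{K/2}\sum_jw_j$. His descent argument also shows that wells are traps.

**PROPERTY 2.** *Let $1\le p\le2$ and let $U$ be a well of $C$. If $x^0\in U$ and $C(x^0)+\delta(\epsilon)<\min_{\partial U}C$, then all iterates from $x^0$, and all their limit points, lie in $U$.*

*Proof.* $C_\epsilon$ is a concave, increasing function of the quantities $(x_t-a_{jt})^2$. Linearizing in these at $x^r$ gives a convex quadratic that majorizes $C_\epsilon$ and agrees with it at $x^r$. Its minimizer is the iterate $x^{r+1}$ of Morris's Equation (5). Hence $C\le C_\epsilon\le C_\epsilon(x^0)<\min_{\partial U}C$ on the closure of the polygonal path through the iterates. This connected set cannot meet $\partial U$. ∎

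Let $V_m$ be the closure, under uniform convergence on bounded sets, of the functions $C+\ell$, where $C$ has at most $m$ demand points and $\ell$ is affine. This class is invariant under translations, dilations and positive multiples, and $V_m+V_{m'}\subset V_{m+m'}$. If $f\in V_m$ is smooth near $c$, rescaling about $c$ shows that its *Taylor form* $\frac12x^T\nabla^2f(c)x$ also belongs to $V_m$.

**PROPERTY 3.** *If $p>1$ and some $f\in V_m$ has $k$ wells, then $M(m+1,N)\ge k$.*

*Proof.* Some $C+\ell$ has $k$ wells by Property 1(a). Let $\|a\|_p=1$ and $v_t=|a_t|^{p-1}\operatorname{sgn}a_t$. Then $R^{1-K}\|x+Ra\|_p^K\Rightarrow K\langle v,x\rangle$ as $R\to\infty$. Since $v$ can have any direction, one distant demand point can replace $\ell$. ∎

## 2. BUILDING BLOCKS

For $p>1$, put $q=p/(p-1)$ and $\theta=(p-1)/(p-K)$. Note that $0<\theta<1$.

**LEMMA 1.** *Let $1<p<2$ and let $S$ be a proper subset of the coordinates. The following belong to $V_1$:*

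*(a) for each $v$ with no zero coordinate, the form*
$$H_v(x)=\theta\|v\|_q^q\sum_t|v_t|^{2-q}x_t^2-\langle v,x\rangle^2;$$

*(b) $\sum_{t\in S}|x_t-\alpha_t|^p$, for any $\alpha_t$;*

*(c) $\sum_{t\in S}d_tx_t^2$, for any $d_t\ge0$.*

*Proof.* (a) By homogeneity assume $\|v\|_q=1$. The Taylor form of $\|\cdot\|_p^K$ at the point with coordinates $|v_t|^{q-1}\operatorname{sgn}v_t$ is $\frac12K(p-K)H_v$.

(b) Call this function $u$. Give a demand point the coordinates $\alpha_t$ on $S$ and $-R$ elsewhere. With $A=(\sum_{t\notin S}|x_t+R|^p)^{1/p}$, its cost on a bounded set is
$$A^K+(K/p)A^{K-p}u+O(R^{K-2p}).$$
Here $A^K$ is affine up to $O(R^{K-2})$, and $A/R$ tends to a positive constant. Subtract the affine part, multiply by $R^{p-K}$, and use $p<2$.

(c) Discard indices with $d_t=0$. Then take the Taylor form of (b) at the origin, for suitable $\alpha_t\ne0$. ∎

**LEMMA 2.** *For $1<r<2$ and $k\ge1$, there are $\alpha_1<\dots<\alpha_k$ such that*
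$$\psi(s)=\sum_{t=1}^k|s-\alpha_t|^r-s^2$$
*has a strict local minimum at every $\alpha_t$.*

*Proof.* The continuously differentiable function $J(\alpha)=\sum_t\alpha_t^2-\sum_{t<t'}|\alpha_t-\alpha_{t'}|^r$ tends to infinity with $|\alpha|$. At a minimizer, $0=\partial J/\partial\alpha_t=-\psi'(\alpha_t)$. If $\alpha_t$ coincided with $m\ge1$ other coordinates, moving it by a small $h\neq0$ would change $J$ by $-m|h|^r+O(h^2)<0$. So the coordinates are distinct, and $\psi(\alpha_t+h)-\psi(\alpha_t)=|h|^r+O(h^2)$. ∎

We shall twice use the following expansion, valid for $1<r<3$ and bounded $s$ as $R\to\infty$:

$$\int_{-R}^R|s-\alpha|^r\,d\alpha=\frac{(R+s)^{r+1}+(R-s)^{r+1}}{r+1}=\frac{2R^{r+1}}{r+1}+rR^{r-1}s^2+O(R^{r-3}).\tag{2}$$

The first two derivatives of the remainder are also $O(R^{r-3})$.

**LEMMA 3.** *For $2<r<3$ and $k\ge1$, some function $cs^2+bs-\sum_t\lambda_t|s-\beta_t|^r$, with finitely many $\lambda_t>0$, has $k$ wells.*

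*Proof.* Let $G$ be the closure of this convex cone of functions, with constants added. By Riemann sums, $G$ contains $-\int h(\beta)|s-\beta|^r\,d\beta$ for every compactly supported step function $h\ge0$. The sign condition on $h$ can be dropped: add a fixed large multiple of the indicator of $[-R,R]$, remove the quadratic in (2), and let $R\to\infty$. Concentrating $h$ at a point shows that $G$ contains both $\pm|s-\beta|^r$.

Thus $G$ contains all translates of $\pm P$, where $P(s)=\sum_{j=0}^4(-1)^j\binom4j|s-j|^r$. This fourth difference vanishes at infinity. It is not identically zero, since it is not smooth at 0. So one of $\pm P$ has a well, and a sum of $k$ widely spaced translates has $k$ wells. Apply Property 1(a). ∎

## 3. FEW DEMAND POINTS

In the first construction two demand points form a narrow valley, and a third cancels its slope. The fourth places a dip in the valley floor for each of $N-1$ coordinates.

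**THEOREM 1.** *If $1<p<2$ and $N\ge2$, then $M(4,N)\ge N-1$.*

*Proof.* Put $k=N-1$. Choose a positive vector $v$ with $\|v\|_q=1$, $v_0^q<\theta$ and $v_1=\dots=v_k$. Consider
$$Q_d=H_v+d\sum_{t=1}^kx_t^2.$$
The coefficient of $x_0^2$ is positive, so $Q_d$ is positive definite for large $d$. At the point $x_t=v_t^{q-1}$, however, $Q_0=\theta-1<0$. Hence there is a $d>0$ for which $Q_d$ is positive semidefinite and singular.

The matrix of $Q_d$ is $D-vv^T$, where $D$ is positive diagonal and $D_{11}=\dots=D_{kk}$. Its kernel is therefore spanned by $D^{-1}v$, a multiple of some $z=(z_0,1,\dots,1)$.

Take the $\alpha_t$ from Lemma 2 with $r=p$, and let
$$f=\Lambda Q_d+\sum_{t=1}^k\bigl(|x_t-\alpha_t|^p-x_t^2/k\bigr).$$
Then $f(sz)=\psi(s)$, so $f$ has $k$ wells for large $\Lambda$ by Property 1(c). When $\Lambda d>1/k$, $f$ is a positive combination of one function of each type in Lemma 1. Thus $f\in V_3$, and Property 3 applies. ∎

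Two demand points never give more than two wells when $p>1$. Indeed, any other stationary point lies on the segment between them, along which $C$ is strictly concave. The number three in the next result is therefore best possible.

**THEOREM 2.** *If $3/2<p<2$, then $M(3,N)\to\infty$ as $N\to\infty$.*

*Proof.* Take $\lambda_t>0$ with sum 1, set $v_t=\lambda_t^{1/q}$, and substitute $x_t=\lambda_t^{1/p}y_t$. Write $m(y)=\sum_t\lambda_ty_t$. By Lemma 1(a) and (b), the following function of $x$ belongs to $V_2$ for all $\alpha_t$:
$$f=\sum_{t\ge0}\lambda_t\bigl(\tfrac12\theta y_t^2+\alpha_ty_t\bigr)+\sum_{t\ge1}\lambda_t\frac{|y_t|^p}{p}-\tfrac12m(y)^2 .$$

We reduce $f$ to one variable. The function $f(y)+\frac12(s-m(y))^2$ is separable and strongly convex in $y$. Let $y(s)$ be its minimizer. Its minimum value is

$$\rho(s)=\frac{s^2}{2}-\frac{\lambda_0(s-\alpha_0)^2}{2\theta}-\lambda_1g(s-\alpha_1)-\sum_{t\ge2}\lambda_tg(s-\alpha_t),\tag{3}$$

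where $g(u)=\max_y(uy-\theta y^2/2-|y|^p/p)$. Also $\rho'(s)=s-m(y(s))$.

Let $I$ be a well of $\rho$, and let $s^*$ minimize $\rho$ on $I$. Then $m(y(s^*))=s^*$ and $f(y(s^*))=\rho(s^*)$. Moreover, $f(y)\ge\rho(m(y))$ everywhere, and $f\to\infty$ as $|y|\to\infty$ with $m(y)$ bounded. So $\{y:m(y)\in I,\ |y|<R\}$ is a well of $f$ for large $R$. It remains to give $\rho$ any prescribed number $k\ge2$ of wells.

The function $g$ is even and smooth away from 0, and $g(u)\sim|u|^q/q$ as $u\to0$. At the maximizing $y$ we have $g''=1/(\theta+(p-1)|y|^{p-2})$. Thus $g''$ increases strictly and continuously from 0 to $1/\theta$ on $(0,\infty)$.

Fix $0<\lambda_0<\min(\theta,1-\theta)$ and $\lambda_1=1-2\lambda_0$. Since $2<q<3$, Lemma 3 gives a function
$$\chi(s)=cs^2+bs-\sum_{t\ge2}\lambda_t|s-\beta_t|^q/q$$
with $k$ wells. Scale it so that $\sum_{t\ge2}\lambda_t=\lambda_0$. For small $\eta>0$, put $\alpha_t=\eta\beta_t$ for $t\ge2$, and define $\alpha_1>0$ by
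$$1-\lambda_0/\theta-\lambda_1g''(\alpha_1)=2c\eta^{q-2}.$$
Because $0<1-\lambda_0/\theta<\lambda_1/\theta$, this has a solution, which tends to a finite positive limit as $\eta\to0$. Choose $\alpha_0$ so that the first three terms of (3) have total derivative $b\eta^{q-1}$ at 0.

At the point $\eta s$, those three terms equal a constant plus $\eta^q(cs^2+bs)+O(\eta^3)$. Hence $\eta^{-q}\rho(\eta s)\Rightarrow\chi(s)$. Properties 1 and 3 complete the proof. ∎

Lemma 1 is unavailable for $p>2$. Instead we flatten a valley to order greater than $p$ and apply Lemma 2 to the conjugate exponent.

**THEOREM 3.** *If $2<p<\infty$ and $N\ge3$, then $M(4\lfloor p/2\rfloor+9,\,N)\ge N-1$.*

*Proof.* For $a>0$ let $\xi(a)=(1+a^p)^{K/p}$, and let
$$\chi(a)=\partial_h^2(a^p+h^p)^{K/p}\big|_{h=1}=K(1+a^p)^{K/p-2}\bigl[(p-1)a^p-(1-K)\bigr].$$
For even $j$ with $2\le j\le p$, the derivative $\xi^{(j)}$ is integrable on $(0,\infty)$. Its integral is zero, since $\xi^{(j-1)}$ vanishes at both ends.

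Next put $I_i=\int_0^\infty a^{ip}(1+a^p)^{K/p-2}da$ for $i=0,1$. Integrating the derivative of $a(1+a^p)^{K/p-1}$ gives $I_0=(p-K-1)I_1$. Consequently $\int_0^\infty\chi>0$.

The integral of an integrable $\mathbb R^m$-valued function is a nonnegative combination of at most $m$ of its values (Richter [1957]). So there are at most $\lfloor p/2\rfloor+1$ pairs of numbers $b_i,\mu_i>0$ with
$$\sum_i\mu_i\chi(b_i)>0,\qquad \sum_i\mu_i\xi^{(j)}(b_i)=0\quad(j\text{ even},\ 2\le j\le p).$$

Write $x=(s,h,y)$, with $y\in\mathbb R^k$ and $k=N-2$. Let $B$ be the objective with weight $\mu_i$ at each of the four points $(\pm b_i,\pm1,0)$. Near the origin, $B(s,h,0)$ is analytic and even in each variable. If $\nu$ is the least even integer exceeding $p$, it follows that
$$B=B(0)+(c+o(1))h^2+(A+o(1))\|y\|_p^p+O(s^\nu),\qquad c,A>0.$$

Let $E$ have unit weights at $\pm(1,0,1,\dots,1)$, and let $G$ have unit weights at $\pm(1,0,0,\dots,0)$. Up to constants and errors $O(s^4+h^2+|y|^2)$,
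$$E=e_1s^2-e_2s\sum_ty_t,\qquad G=-K(1-K)s^2.$$
Here $e_2>0$, and $e_1$ is a positive multiple of $p-1-(p-K)/(k+1)>0$.

Fix $1<\kappa<\nu/p$, and note that $\kappa<2$. For small $\sigma>0$ put $\tau=\sigma^\kappa$, and substitute $s=\sigma S$, $h=\tau^{p/2}H$, $y=\tau Y$. Define $A'>0$ by $\min_Y(A|Y|^p-e_2uY)=-A'|u|^q$. Take the $\alpha_t$ from Lemma 2 with $r=q$, and set
$$F=\frac{B}{\tau^p}+\frac1{\sigma\tau}\left(E+\frac{e_1-A'\tau/\sigma}{K(1-K)}\,G\right)+e_2\sum_t\alpha_tY_t .$$
For small $\sigma$ all weights are positive, so $F\in V_{4\lfloor p/2\rfloor+8}$. The error ratios $\sigma^\nu/\tau^p$, $\sigma^3/\tau$ and $\tau/\sigma$ tend to zero. Therefore
$$F\Rightarrow cH^2+A'S^2+\sum_t\bigl(A|Y_t|^p-e_2(S-\alpha_t)Y_t\bigr).$$
The minimum of this limit over $(H,Y)$ is $-A'\psi(S)$. That function has $k$ strict local maxima and tends to $+\infty$ in both directions, so it has $k+1$ wells. Apply Properties 1 and 3. ∎

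## 4. THE EUCLIDEAN AND RECTANGULAR EXCEPTIONS

The first lemma uses the method of Gabrielov et al. The second uses the classical count of threshold functions by cells of a hyperplane arrangement.

**LEMMA 4.** *For $p=2$, $M(n,N)\le2^{O(n^2)}$ uniformly in $N$.*

*Proof.* All local minimizers lie in the affine hull of the demand points. Intersecting wells with this hull, we may assume $N<n$. Any finite family of wells survives the subtraction of $\langle b,x\rangle$ for small $b$. By Sard's theorem, choose $b$ to be a regular value of $\nabla C$ away from the demand points. Each well then contains a demand point or gives a nondegenerate solution $(x,s)$ of
$$e^{s_j}=|x-a_j|^2\quad(1\le j\le n),\qquad K\sum_jw_je^{(K/2-1)s_j}(x-a_j)=b.$$

Khovanskii (1991) proved the following. A system of $m$ equations in $m$ real unknowns, polynomial of degrees $d_i$ in the unknowns and in $l$ exponentials of linear forms, has at most $2^{l(l-1)/2}(1+\sum d_i)^l\prod d_i$ nondegenerate solutions. Here $m<2n$, $l=2n$ and $d_i=2$. ∎

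**LEMMA 5.** *For $p=1$, an objective has at most $\min(n^N,\,n+2^{n^2})$ local minimizers.*

*Proof.* If $x_t$ differs from every $a_{jt}$, then $C$ is locally strictly concave in $x_t$. Local minimizers therefore lie on a grid of at most $n^N$ points.

Let $x$ be a local minimizer other than a demand point, and put $\omega_j=w_j\|x-a_j\|_1^{K-1}$. A small change in $x_t$ alters every distance. By strict concavity of $u^K$, $x_t$ must then be a strict local minimizer of the convex function $\sum_j\omega_j|s-a_{jt}|$, and hence its only minimizer.

For each $t$, this says that two sums of the form $\sum_j\pm\omega_j$ are positive. These inequalities survive a perturbation of $\omega$ into an open cell of the arrangement of the $2^{n-1}$ hyperplanes $\sum_j\pm\omega_j=0$. The cell determines $x$, and there are at most $\sum_{i\le n}\binom{2^{n-1}}i\le2^{n^2}$ cells. ∎

Together with Theorems 1 and 3, these lemmas prove the main result.

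**THEOREM 4.** *Let $0<K<1$ and $1\le p<\infty$. Then $\sup_NM(n,N)$ is finite for every $n$ if and only if $p=1$ or $p=2$.*

## 5. MANY DEMAND POINTS

Three interpolation lemmas are needed. A *kink* is a positive multiple of $|s-\alpha|^p$, where $s$ is a single coordinate.

**LEMMA 6.** *Let $1<p<2$. Any values of $\phi'(i)$ and $\phi''(i)$, $i=1,\dots,k$, are attained by a function $\phi$ that is a polynomial of degree at most two plus at most $2k$ kinks, none centered at $1,\dots,k$.*

*Proof.* With no limit on the number of kinks, the attainable values form a convex cone in $\mathbb R^{2k}$. If it is not the whole space, some nonzero functional $L\phi=\sum_i(u_i\phi'(i)+v_i\phi''(i))$ is nonnegative on it. Then $L$ annihilates quadratics, and $P(\alpha)=L|\cdot-\alpha|^p\ge0$.

The function $P$ is locally integrable and is continuous away from $1,\dots,k$. By (2), $\int_{-R}^RP\to0$, so $P=0$. Boundedness of $P$ near each $i$ forces $v_i=0$. Boundedness of $P'$ then forces $u_i=0$, a contradiction. Carathéodory's theorem for cones reduces the number of kinks to $2k$. ∎

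Let $\mathcal H$ be the convex cone generated by the Taylor forms of $\|\cdot\|_p^K$ at points with no zero coordinate.

**LEMMA 7.** *Let $1<p<2$ and $N\ge2$. Every quadratic form sufficiently close to $\frac12\sum_{t\ge1}x_t^2$ belongs to $V_{N+2}$ and to the interior of $\mathcal H$.*

*Proof.* Let $O$ be an orthogonal matrix with no zero entry, and let $\Delta=\operatorname{diag}(1,\rho,\dots,\rho)$ with $\rho>0$. For small symmetric $E$, the columns $v^j$ of $(\Delta^2-E)^{1/2}O$ have no zero entry, and
$$\sum_jH_{v^j}(x)=x^TEx+\sum_tD_t(E)x_t^2,$$
with $D_t$ continuous in $E$. As $\rho\to0$, $D_0(0)\to\theta-1<0$. Fix $\rho$ with $D_0(0)<0$, and fix $c>\max(0,\max_tD_t(0))$.

For all small $E$, the form $x^TEx+c\sum_{t\ge1}x_t^2$ is now a sum of $N$ forms $H_v$ and a nonnegative diagonal form. It belongs to $V_{N+2}$ by Lemma 1. It also belongs to the closure of $\mathcal H$, because $x_t^2$ is a limit of positive multiples of $H_v$ as $v_t\to0$. A convex set and its closure have the same interior. Divide by $2c$. ∎

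**LEMMA 8.** *Let $1\le p<2$, let $c_1,\dots,c_k$ be distinct points, and let $Q_1,\dots,Q_k$ lie in the relative interior of $\mathcal H$. Some objective with at most $kN(N+3)/2$ demand points is smooth near each $c_i$, with zero gradient and Taylor form $Q_i$ there. Alternatively, the gradients may be prescribed arbitrarily if the Taylor forms are left free.*

*Proof.* Allow only demand points that share no coordinate with any $c_i$. The attainable gradients and forms make up a convex cone in $(\mathbb R^N\times\operatorname{span}\mathcal H)^k$. We claim that $(0,Q_i)_i$ is interior to it. Otherwise a nonzero functional $(u_i,S_i)_i$ is nonnegative on the cone, while $\sum_iS_i(Q_i)\le0$.

Place one demand point at $c_i-ra$, where $a$ has no zero coordinate, and let $r\downarrow0$. Its Taylor form at $c_i$ scales as $r^{K-2}$, and its gradient there as $r^{K-1}$. At the other $c_j$, its forms are $O(r^{p-2})$ and its gradients are bounded.

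The leading term shows that $S_i\ge0$ on $\mathcal H$. Thus $S_i(Q_i)>0$ unless $S_i=0$, and so every $S_i$ vanishes. The leading term is now the gradient at $c_i$, which gives $\langle u_i,\nabla\|\cdot\|_p(a)\rangle\ge0$. These gradients occur in opposite pairs and span $\mathbb R^N$. Hence every $u_i=0$, a contradiction.

Both assertions follow from the claim by scaling and Carathéodory's theorem. ∎

The next proof makes one valley cross a hyperplane $k$ times, so that the same demand points create wells at every crossing. Such multiplication is in the spirit of the deformed products of Amenta and Ziegler (1999).

**THEOREM 5.** *Let $1<p<2$, let $N\ge2$ be even, and let $k\ge1$. Then*
$$M\bigl(2k(N-1)+N+3,\ N\bigr)\ge k^{N/2},\tag{4}$$
$$M\bigl(2k(N-1)+kN(N+3)/2+1,\ N\bigr)\ge k^{N/2+1}.\tag{5}$$
*In particular, $M(5N-1,N)\ge2^{N/2}$ for even $N$, and $M(7k+1,2)\ge k^2$. For every fixed $N\ge2$, $M(n,N)=\Omega(n^{\lfloor N/2\rfloor+1})$.*

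*Proof.* Lemma 6 gives $\phi_\pm$ with $\phi_\pm'(i)=0$ and $\phi_\pm''(i)=\pm1$ for $i=1,\dots,k$. For $0<\gamma<1$, define on $\mathbb R^3$
$$W(u,s,y)=\frac{(s-u)^2+(y-u)^2}{2}+\frac{\gamma}{1-\gamma}\phi_+(s)+\frac{\gamma}{1+\gamma}\phi_-(y).$$
Each point $(i,i,i)$ is stationary for $W$, with Taylor form
$$W_2=\frac{(s-(1-\gamma)u)^2}{2(1-\gamma)}+\frac{(y-(1+\gamma)u)^2}{2(1+\gamma)}.$$

We construct functions $\Phi_l(u,z)$, with $z\in\mathbb R^{2l+1}$, that have $k^{l+1}$ wells. Start with $\Phi_0=\frac12(z-u)^2+\gamma\phi_+(z)$, which has strict local minima at the points $(i,i)$. Given $\Phi_l$, put
$$\Phi_{l+1}(u,s,y,z)=W(u,s,y)+\eta^2\,\Phi_l\bigl(\gamma(y-s)/\eta,\ z/\eta\bigr).$$
For each $i$, as $\eta\to0$,
$$\eta^{-2}\Phi_{l+1}\bigl((i,i,i,0)+\eta(u,s,y,z)\bigr)\Rightarrow W_2(u,s,y)+\Phi_l(\gamma(y-s),z).$$
The two linear forms squared in $W_2$, together with $\gamma(y-s)$, are independent. By Property 1(b), the limit has $k^{l+1}$ wells. For small $\eta$, therefore, $\Phi_{l+1}$ has this many near each of $k$ distinct points. This completes the induction.

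Take $l=N/2-1$, $z=(x_1,\dots,x_{N-1})$ and $f(x)=\Phi_l(\gamma x_0,z)$. By construction,
$$f=Q(x)+\ell(x)+P(z),$$
where $Q$ is a quadratic form, $\ell$ is affine, and $P$ is a sum of at most $2k(N-1)$ kinks. The form $Q$ does not depend on the choices of $\eta$, and it tends to $\frac12|z|^2$ as $\gamma\to0$. Choose $\gamma$ at the outset so that Lemma 7 applies. Each kink lies in $V_1$, so Property 3 gives (4).

For (5), apply Lemma 8 at the points $c_i=(i,0,\dots,0)$ with every $Q_i=Q$. Call the resulting objective $C$, and put
$$F(x)=C(x)+\eta^2\ell(x/\eta)+\eta^2P(z/\eta).$$
Since $P$ does not involve $x_0$, we have $\eta^{-2}F(c_i+\eta x)\Rightarrow f(x)$ for every $i$. Thus $F$ has $k^{N/2+1}$ wells for small $\eta$, and Property 3 gives (5). Odd dimensions follow by monotonicity. ∎

For rectangular distance, Lemma 5 is essentially sharp.

**THEOREM 6.** *Let $p=1$. As $n\to\infty$:*

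*(a) $n^2-O(n^{5/3})\le M(n,2)\le n^2$;*

*(b) $M(n,N)=\Theta(n^N)$ for every fixed $N\ge2$;*

*(c) $\sup_NM(n,N)=2^{\Theta(n^2)}$.*

*Proof.* Only the lower bounds remain. The cone $\mathcal H$ is generated by the forms $-\langle\sigma,x\rangle^2$, $\sigma\in\{\pm1\}^N$. Their average $-|x|^2$ is in its relative interior. Also, the function
$$\zeta(s)=\sum_{j=1}^k|s-j|-s^2+(k+1)s$$
has one-sided slopes $-1$ and $+1$ at each of $1,\dots,k$. So $\sum_t\zeta(y_t)$ has $k^N$ wells.

(a) Let $A_\eta$ have unit weights at the points $(i+\eta j,\,i+\eta j)$, for $1\le i\le m$ and $1\le j\le k$. At each of the $m^2-m$ points $c=(i,i')$ with $i\ne i'$,
$$\eta^{-1}A_\eta(c+\eta y)\Rightarrow\beta_c\sum_t\sum_j|y_t-j|+\ell_c(y),$$
where $\beta_c=K|i-i'|^{K-1}$ and $\ell_c$ is linear. Lemma 8 gives an objective $C_1$ with differential $\beta_c(k+1)\sum_ty_t-\ell_c(y)$ at each $c$. It also gives an objective $C_2$ with zero gradient and Taylor form $-\beta_c|y|^2$ there. Then
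$$\eta^{-1}(A_\eta+C_1+\eta^{-1}C_2)(c+\eta y)\Rightarrow\beta_c\sum_t\zeta(y_t).$$
Hence $M(mk+10m^2,2)\ge(m^2-m)k^2$. Take $m=\lfloor n^{1/3}\rfloor$ and $k=\lfloor(n-10m^2)/m\rfloor$.

(b) For each $t$ and each $j\le k$, place unit weight at the point whose $t$th coordinate is $\eta j$ and whose other coordinates are 1. The preceding argument applies at the single point $c=0$, with $\beta_c=K(N-1)^{K-1}$. It gives $M(Nk+N(N+3),N)\ge k^N$.

(c) Let $m$ be a power of two, and let $(h_{ij})$ be an $m\times m$ matrix of signs with orthogonal columns. Use a coordinate $x_0$ and coordinates $y_{j\tau}$, for $1\le j\le m$ and $\tau=(\tau_0,\dots,\tau_{m-1})\in\{\pm1\}^m$. Define sign vectors $\sigma^i$ and $\pi^b$ by $\sigma^i_{j\tau}=h_{ij}$ and $\pi^b_{j\tau}=-\tau_b$. Place

- weight $R^{2-K}/(4mK(1-K))$ at each of the $4m$ points $(\pm R,\pm\sigma^i)$;
- weight $2^bR^{1-K}/(2K)$ at each of the $2m$ points $(\pm R,\pi^b)$.

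Put $s_j=\sum_\tau y_{j\tau}$ and $c_\tau=\sum_b2^b\tau_b$. On the cube $x_0=0$, $\|y\|_\infty\le1$, every distance is affine. As $R\to\infty$, the objective on this cube converges, with its first derivatives and up to constants, to
$$\sum_j\Bigl(-\tfrac12s_j^2+\sum_\tau c_\tau y_{j\tau}\Bigr).$$

The $c_\tau$ run once through the odd integers between $-2^m$ and $2^m$. For each $j$ choose any even integer $r_j\in[-2^m,2^m]$, and set $y_{j\tau}=\operatorname{sgn}(r_j-c_\tau)$. Then $s_j=r_j$, so every inward coordinate derivative of the limit is at least 1. For large $R$ the inward derivatives of the objective are therefore positive. The outward ones are positive because all distances increase. The derivative in $x_0$ is zero by symmetry.

Add a demand point of small weight at the origin. All one-sided coordinate derivatives at these $(2^m+1)^m$ vertices are now positive. For $p=1$, away from the demand points, the first-order change in $C$ is the sum of its coordinate contributions. So each of these vertices is a strict local minimizer. Thus $6m+1$ points give at least $2^{m^2}$ wells, and $m$ may be taken larger than $(n-1)/12$. ∎

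These are worst-case results. The constructions use very unequal weights, and their wells may be shallow, so the $\epsilon$ in Property 2 depends on the instance. It remains open whether three demand points suffice when $1<p\le3/2$ or $p>2$, and whether the exponent $\lfloor N/2\rfloor+1$ in Theorem 5 can be raised.

## REFERENCES

AMENTA, N., AND G. M. ZIEGLER. 1999. Deformed Products and Maximal Shadows of Polytopes. *Contemp. Math.* **223**, 57–90.

BRIMBERG, J., AND R. F. LOVE. 1993. Global Convergence of a Generalized Iterative Procedure for the Minisum Location Problem with $l_p$ Distances. *Opns. Res.* **41**, 1153–1163.

CHEN, R. 1984. Location Problems with Costs Being Sums of Powers of Euclidean Distances. *Comput. Opns. Res.* **11**, 285–294.

COOPER, L. 1968. An Extension of the Generalized Weber Problem. *J. Regional Sci.* **8**, 181–197.

EDELSBRUNNER, H., C. FILLMORE AND G. OLIVEIRA. 2025. Counting Equilibria of the Electrostatic Potential. arXiv:2501.05315.

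GABRIELOV, A., D. NOVIKOV AND B. SHAPIRO. 2007. Mystery of Point Charges. *Proc. London Math. Soc.* **95**, 443–472.

KHOVANSKII, A. G. 1991. *Fewnomials*. American Mathematical Society, Providence, R.I.

MORRIS, J. G. 1981. Convergence of the Weiszfeld Algorithm for Weber Problems Using a Generalized "Distance" Function. *Opns. Res.* **29**, 37–48.

RICHTER, H. 1957. Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Bl. Deutsch. Ges. Versicherungsmath.* **3**, 147–162.

THISSE, J.-F., J. E. WARD AND R. E. WENDELL. 1984. Some Properties of Location Problems with Block and Round Norms. *Opns. Res.* **32**, 1309–1327.

ZOLOTOV, V. 2023. Upper Bounds for the Number of Isolated Critical Points via Thom–Milnor Theorem. arXiv:2307.00312.
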